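# Optimal Error Growth with Depth in Minimal Bearing-Only Leader-Follower Formations under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a leader-follower formation can hold a constant shape when each follower measures one noisy bearing and has no communication link. We consider $n$ agents of finite size on a sensing tree of depth $D$, with edge lengths in a fixed range. The agents have bounded inputs, share a clock and an orientation, and start in formation. White noise of small amplitude $\varepsilon$ perturbs their motion and their bearings over a horizon $T\ge D/\varepsilon$. We bound the least worst-agent mean-square error over all causal controllers, uniformly in the tree and its geometry. For single integrators it has order $(\varepsilon^2\log(D+1))^{2/3}$ whenever $nT\le\exp(\varepsilon^{-1/5})$. For double integrators it has order $\varepsilon^{8/7}D^{2/7}+\varepsilon^{16/5}D^2$, within a factor $\log^9(nT)$, whenever this order is at most $\log^{-10}(nT)$. The second term is due to the finite speed at which motion carries information. When $nT$ is polynomial in $1/\varepsilon$, the critical depth for double integrators is therefore $\varepsilon^{-8/5}$, against $\varepsilon^{-4}$ with ideal downstream communication.

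## I. Introduction

Bearing-based formation control allows vehicles to maintain a shape using cameras or acoustic arrays. Bearing rigidity fixes a formation up to translation and scale [2], and stabilizing laws are known for leader-first follower (LFF) graphs and their extensions [3], [4]. Persistence of excitation (PE) of the bearings also fixes the scale, and it permits minimal topologies with one neighbor per follower [5]. Bouazza, Tang, Berkane and Hamel [1] recently introduced a Riccati gain that makes the first-order convergence rate independent of the excitation level. Their motivating case is a minimal formation that is almost static.

These results are noise-free, and they treat the followers in cascade. They leave open how accurate a formation can be and how many levels it can have. Two effects interact here. First, range is observable only through transverse motion [6], which is itself an error when the desired shape is constant. This is a dual control problem [7], [8]. Second, each follower inherits the errors of the agents ahead of it.

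The second effect has been studied mainly with relative position measurements. Identical linear predecessor-following controllers amplify disturbances along a string of double integrators [9]. The local linear controllers of [10], [11] have position variances that grow as powers of the string length, even for single integrators. Farnam and Sarlette [12] extend the impossibility of string stability under worst-case disturbances to broad classes of nonlinear controllers. To our knowledge, the optimal growth of the error under random noise, over all decentralized controllers, has not been determined.

In this paper, we determine it for minimal bearing formations with small noise, in the size ranges stated in the abstract.

- For single integrators, the optimal error grows as $(\log D)^{2/3}$. Downstream communication improves it by at most a constant factor (Theorem 1).
- For double integrators, it grows as $D^{2/7}$ up to depth $\varepsilon^{-6/5}$ and as $D^2$ afterwards, up to logarithmic factors. Downstream communication removes the second regime (Theorem 2).
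- The resulting critical depth $\varepsilon^{-8/5}$ also applies to leader-follower graphs with boundedly many neighbors per agent and $n=O(D)$. These include bearing rigid LFF strips (Corollary 1).
- On a minimal graph, a settling time prescribed independently of the depth forces the error to grow at least as $\sqrt D$, as long as it is small (Proposition 2).

The controller estimates the drift of blocks of $1,2,4,\dots$ predecessors, each at its own rate, and passes the estimates on through small motions. A main difficulty is that any bias in the range estimates adds up along the graph. It must therefore be made exponentially small.

Several ingredients have precedents. Averaging the drift of many robots appears in [13], and the link between estimation error and electrical resistance in [14]. Communication through motion appears in [15], and bias reduction by bootstrap iteration in [16]. The lower bounds use path perturbations as in [17], the notion of information velocity [18], and a coupling in the spirit of disagreement percolation [19].

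Section II gives the preliminaries, and Section III states the problem. Section IV constructs the controller. Sections V and VI treat first-order and second-order dynamics, and Section VII concludes.

## II. Preliminaries

### A. Notation

For a unit vector $y\in\mathbb R^3$, let $\pi_y=I_3-yy^\top$. The standard basis is $\mathbf e_1,\mathbf e_2,\mathbf e_3$. The open ball of radius $R$ about the origin in a complex Euclidean space is $\mathbb B_R$. The backward difference is $\nabla f(t)=f(t)-f(t-1)$. The oscillation of $f$ on an interval is $\sup_{s,s'}\|f(s)-f(s')\|$.

The positive constants $c,C,\varepsilon_0$, and those in $O(\cdot)$, depend only on the bound $\bar\ell$ of Assumption 1. The symbol $o(\cdot)$ refers to $\varepsilon\to0$, uniformly over the formations and horizons considered.

### B. Preliminaries on probability

We write TV for total variation distance and KL for relative entropy. We use the following facts [20], [21].

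**(F1)** Let $P,P'$ be the laws of $dY=\beta\,dt+\varepsilon\,dB$ and $dY=\beta'dt+\varepsilon\,dB$, where $\beta,\beta'$ are bounded nonanticipative functionals of the path. By Girsanov's theorem,
$$\mathrm{KL}(P\|P')=\frac1{2\varepsilon^2}\,\mathbb E_P\int\|\beta-\beta'\|^2dt .$$

**(F2)** Pinsker's inequality states that $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

**(F3)** Suppose $\mathbb E\|X\|^2\le\sigma^2$, $\mathbb E\|X'\|^2\le\sigma^2$ and $\|\delta\|\ge4\sigma>0$. Then the laws of $X$ and $X'+\delta$ are at TV distance at least $1/2$. This follows from Chebyshev's inequality for the open ball of radius $2\sigma$.

### C. Preliminaries on graph theory

A *leader-follower graph* is an acyclic digraph on $\{1,\dots,n\}$, $n\ge2$, in which every vertex has a directed path to the leader, agent 1. An edge $(i,j)$ means that $i$ senses $j$, and $\mathcal N_i$ is the set of these neighbors $j$. The graph is *minimal* if every follower has exactly one neighbor.

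The *ancestors* of $i$ are the agents reachable from $i$. The *depth* $d_i$ is the length of a shortest path from $i$ to the leader, and $D=\max_id_i$.

## III. Problem Description

The desired relative positions $q_{ij}=p_i^\star-p_j^\star$ are constant. Let $x_i=p_i-p_i^\star\in\mathbb R^3$ be the position error. The leader has zero error. The followers are integrators of order $m\in\{1,2\}$:
$$x_i=U_i+w_i,\qquad U_i^{(m)}=u_i,\qquad w_i^{(m-1)}=\varepsilon W_i,\qquad\|u_i\|\le1. \tag{1}$$
Here $U_i$ is the commanded displacement and $w_i$ is the drift. For each $j\in\mathcal N_i$, follower $i$ measures
$$dY_{ij}=h(q_{ij}+x_i-x_j)\,dt+\varepsilon\,dB_{ij},\qquad h(p)=\frac p{\max(\|p\|,1)}. \tag{2}$$
The $W_i$ and $B_{ij}$ are independent standard Brownian motions in $\mathbb R^3$. Velocities are not measured.

The unit of length is the distance at which two vehicles touch. Thus $h$ is the exact bearing except during a collision, and it is 1-Lipschitz. This convention prevents a follower from gaining unbounded information by passing through its neighbor.

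**Assumption 1.** Every edge satisfies $2\le\|q_{ij}\|\le\bar\ell$. All initial values in (1) are zero. The horizon satisfies $T\ge D/\varepsilon$.

**Definition 1.** A controller is *communication-free* if each $u_i(t)$ is a measurable function of $t$, of the past measurements of agent $i$, and of a private random seed. It has *downstream communication* if $u_i(t)$ may also use the seeds and past measurements of all ancestors of $i$. In both cases the design may depend on the graph, the target, $\varepsilon$ and $T$.

Since $h$ is bounded, Girsanov's theorem gives a unique closed-loop law for each such controller. Let $\mathcal F_t$ be the history of the whole system. The cost is
$$J=\max_i\ \sup_{t\le T}\ \mathbb E\|x_i(t)\|^2 .$$
All exciting motion, whether planned or produced by feedback, counts in $J$.

Let $J_m^\star$ be the infimum of $J$ over communication-free controllers. Let $J_m^{\rm c}\le J_m^\star$ be the infimum with downstream communication. The problem is to determine these quantities. We set
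$$\Lambda=\log(nT),\qquad L=\lceil20\Lambda\rceil .$$
Note that $\Lambda\ge\log(1/\varepsilon)$.

## IV. Multirate Bearing Leader-Follower Formation Control Design

The design applies to both orders and to every leader-follower graph. Terms multiplied by $m-1$ are absent when $m=1$.

Each follower selects a neighbor $i^-$ of depth $d_i-1$, its *parent*, and ignores the others. We drop the second index on this edge and write
$$\ell_i=\|q_i\|,\qquad y_i^\star=q_i/\ell_i,\qquad r_i=x_i-x_{i^-}.$$

### A. Schedule

Time is divided into slots $[t,t+1]$, $t=0,1,\dots$, with local time $s\in[0,1]$. The displacement $U_i$ is the sum of three terms.

*Probe.* Followers of odd depth probe in the first quarter of the slot, and those of even depth in the second. The probe is $a\phi(s)\zeta_i$, where $a>0$ and $\zeta_i\perp y_i^\star$ is a unit vector. The fixed smooth function $\phi$ is supported in the interior of the quarter. It equals 0 on a subinterval $\mathcal I_0$ of the quarter and 1 on a subinterval $\mathcal I_1$.

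*Signal.* In the third quarter, followers send bits by the small motions of Section IV-C.

*Correction.* Section IV-D provides estimates $\hat w_i(t)$ of $w_i(t)$, with $\hat w_i(t)=0$ for $t\le0$. The correction is
$$c_i(t+s)=-\hat w_i(t)-(m-1)\,s\,\nabla\hat w_i(t)-\chi(s)\nabla^m\hat w_i(t+1). \tag{3}$$
Here $\chi$ is smooth, vanishes on $[0,3/4]$, and satisfies $\chi(1)=\chi'(1)=1$. Thus $c_i$ is of class $C^{m-1}$, and it is a polynomial of degree less than $m$ during the first three quarters.

If a computation is undefined or would require $\|u_i\|>1$, the follower sets $u_i=0$ from then on.

### B. Position measurements with exponentially small bias

Let $N_i(t)$ be the sum of the oscillations of $W_i$, $W_{i^-}$ and $B_i$ over slot $t$, with $W=0$ for the leader. Then $\mathbb EN_i(t)^2\le C$. Fix $C_1$ such that $\mathbb P(N_i(t)>C_1\sqrt L)\le e^{-L}$. We require
$$a=o(1),\qquad\varepsilon^2L^3=o(a^2). \tag{4}$$

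**Lemma 1.** *Under (4), for small $\varepsilon$, there are a constant $\rho>0$, estimates $\hat r_i(t)$ computed from $Y_i$ during the probe, and random vectors $\nu_i(t)$ with the following properties.*

*(a) The vector $\nu_i(t)$ is a function of the state at time $t$ and of the increments of $W_i,W_{i^-},B_i$ over the slot. It satisfies*
$$\mathbb E[\nu_i(t)\mid\mathcal F_t]=0,\qquad\mathbb E\|\nu_i(t)\|^2\le\frac{C\varepsilon^2}{a^2},\qquad\|\nu_i(t)\|\le\frac{C\varepsilon\sqrt L}a .$$

*(b) Suppose that $i$ and $i^-$ follow the schedule, that $N_i(t)\le C_1\sqrt L$, and that $\|r_i(t)\|+(m-1)\|\dot r_i(t)\|\le\rho a^{m-1}$. Then*
$$\|\hat r_i(t)-r_i(t)-\nu_i(t)\|\le e^{-L}.$$

*Proof.* We omit $i$ and $t$, and write $y=y_i^\star$. The parent does not probe in the quarter used by $i$. The relative position in that quarter is therefore
$$q+r+(m-1)s\,\dot r+a\phi(s)\zeta+\omega(s),$$
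where $\omega$ depends only on the Brownian increments in the slot and $\|\omega\|\le\varepsilon N$. The map $h(p)=p/\sqrt{p^\top p}$ extends holomorphically to a complex ball of fixed radius about $q$.

We first construct a state coordinate $\theta$ and an estimate $\hat\theta=\theta+\xi(\theta)$ with the following property. For fixed noise with $N\le C_1\sqrt L$, the map $\xi$ is holomorphic on a fixed ball $\mathbb B_R$, is real at real points, and satisfies
$$\|\xi(\theta)\|\le C\varepsilon N/a. \tag{5}$$
The right-hand side is $o(1)$ by (4).

($m=1$): Take $\theta=r$. For $k=0,1$, let $\bar y_k$ be the increment of $Y$ over $\mathcal I_k$ divided by the length of $\mathcal I_k$. Then $\bar y_k=h(q+\theta+ka\zeta)+O(\varepsilon N)$, so
$$\beta_k:=\frac{\bar y_k}{y^\top\bar y_k}=\frac{q+\theta+ka\zeta}{y^\top(q+\theta)}+O(\varepsilon N).$$
It follows that $\zeta^\top(\beta_1-\beta_0)/a=1/(y^\top(q+\theta))+O(\varepsilon N/a)$. Hence
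$$\hat\theta=\frac{a\beta_0}{\zeta^\top(\beta_1-\beta_0)}-q$$
satisfies (5).

($m=2$): Define $\theta=(\theta_0,\theta_1)$ by $r=(yy^\top+a\pi_y)\theta_0$ and $\dot r=(yy^\top+a\pi_y)\theta_1$. Put $\theta(s)=\theta_0+s\theta_1$ and $\mu(s)=\pi_y\theta(s)+\phi(s)\zeta$. Without noise, the transverse bearing divided by $a$ equals
$$H_a(\theta,s)=\frac{\mu(s)}{\sqrt{(\ell+y^\top\theta(s))^2+a^2\mu(s)^\top\mu(s)}} .$$
This is holomorphic in $(\theta,a)$ near $(0,0)$. Its derivative in $\theta$ at that point is
$$M(s)\theta=\ell^{-1}\pi_y\theta(s)-\ell^{-2}\phi(s)\,\zeta\,y^\top\theta(s).$$
If $M(s)\theta$ vanishes on $\mathcal I_0$, then $\pi_y\theta_0=\pi_y\theta_1=0$. If it also vanishes on $\mathcal I_1$, then $\theta=0$. Thus $\int M^\top M\,ds\succ0$, where integrals run over the quarter.

Let $G_a(\theta)=\int M^\top H_a(\theta,s)\,ds$. Apply the inverse function theorem, using compactness of $[2,\bar\ell]$. For a fixed $R$ and small $a$, the map $G_a$ has a holomorphic inverse with bounded derivative on a neighborhood of $G_a(\mathbb B_R)$ of fixed width. The measured statistic is
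$$a^{-1}\int M^\top\pi_y\,dY=G_a(\theta)+O(\varepsilon N/a).$$
Applying $G_a^{-1}$ to it gives an estimate that satisfies (5).

In both cases, set $\xi=0$ when $N>C_1\sqrt L$. Then $\xi$ is independent of $\mathcal F_t$, has a known law, and is bounded by $\eta=C\varepsilon\sqrt L/a$. By (4), $\eta L=o(1)$. Lemma 5 in the Appendix therefore supplies a deterministic bias-removing map $\Psi$.

Let $\hat r$ be the relative position that corresponds to the coordinate $\Psi(\hat\theta)$. This conversion is linear and has norm at most 1. If $\|\theta\|<R/4$, let $\nu$ be the same conversion of
$$\Psi(\theta+\xi(\theta))-\mathbb E[\Psi(\theta+\xi(\theta))\mid\mathcal F_t].$$
Otherwise, let $\nu=0$. Both assertions follow from (5) and Lemma 5, with $\rho=R/8$. ∎

### C. Messages carried by motion

Fix a smooth function $\psi$ supported in $(0,1)$, with $\int\psi=\int s\psi=0$ and $\int\psi^2=1$. To send a bit $\pm1$, an agent adds $\pm A\psi(s/b)\mathbf e_1$ to its displacement during a cell of length $b$. Here $s$ is measured from the start of the cell. It repeats this along $\mathbf e_2$ in the next cell. Odd and even depths take turns.

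A child $i$ selects $k\in\{1,2\}$ such that $e=\pi_{y_i^\star}\mathbf e_k$ satisfies $\|e\|^2\ge1/2$. In the corresponding cell, it reads the sign of $-\int\psi(s/b)\,e^\top dY_i$.

In one *frame*, every follower sends $O(L)$ numbers in $[-e^L,e^L]$ with precision $e^{-L}$. This takes $O(L^2)$ cells. Each slot contains $v$ frames. For a sufficiently small constant $\kappa>0$, we require
$$A\le\min(a,\kappa b^m),\qquad A=\kappa b^2\ \text{ if }m=2,\qquad\varepsilon^2L=o(A^2b),\qquad1\le v\le\frac\kappa{bL^2}. \tag{6}$$
The signals then respect the input bound, and the frames fit in the third quarter.

**Lemma 2.** *Assume (4) and (6). Suppose that $i$ and $i^-$ follow the schedule in slot $t$, that $N_i(t)\le C_1\sqrt L$, and that $\|r_i(t)\|+(m-1)\|\dot r_i(t)\|=o(1)$. For small $\varepsilon$, agent $i$ correctly reads every bit for which*
$$\Big|\int\psi(s/b)\,e^\top dB_i\Big|\le2\sqrt{bL}. \tag{7}$$
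*In each cell, (7) fails with probability at most $2e^{-2L}$.*

*Proof.* During the cell, the relative position is
$$p_0+(m-1)s\,v_0\mp A\psi(s/b)\mathbf e_k+O(\varepsilon\sqrt L),$$
with $p_0-q_i=o(1)$ and $v_0=o(1)$.

The term $h(p_0+(m-1)sv_0)$ contributes nothing to the statistic when $m=1$. When $m=2$, its second derivative is $o(1)$ and $\psi$ annihilates affine functions. Its contribution is then $o(b^3)=o(Ab)$.

Since $Dh(q_i)=\pi_{y_i^\star}/\ell_i$, the statistic equals
$$\pm Ab\,\|e\|^2/\ell_i+o(Ab)+O(\varepsilon\sqrt{bL}).$$
The first term dominates by (6). Finally, the integral in (7) is a centered Gaussian variable of variance at most $b$. ∎

### D. Drift estimation

Fix a follower of depth $k$, and label it and its successive parents by their depths. In the first frame of slot $t$, each follower sends its value $c_l(t)$. Agent $l$ then forms
$$z_l(t)=\hat r_l(t)-c_l(t)+c_{l-1}(t),$$
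where $c_0=0$. Probes and signals vanish at integer times. When Lemmas 1 and 2 apply, we therefore have
$$z_l(t)=w_l(t)-w_{l-1}(t)+\nu_l(t)+O(e^{-L}). \tag{8}$$
We set $w_l,z_l,\nu_l$ to zero for $l\le0$ and at negative times.

For each level $j=0,\dots,K$, where $K=\lceil\log_2D\rceil$, partition $\mathbb Z$ into consecutive blocks of length $2^j$. Let $I_j$ be the block whose largest element lies in $(k-2^{j+1},k-2^j]$. The follower uses the sums
$$S_j(t)=2^{-j}\sum_{l'\in I_j}\ \sum_{l'<l\le k}z_l(t),\qquad S_{-1}=0 .$$

These sums are computed by packets. For each slot $t$ and each block $I$ of level $j$, a packet starts with value zero at depth $\min I$. From the second frame of the slot, it advances one level per frame for $3\cdot2^j$ frames. At depth $l$, it is increased by $2^{-j}|\{l'\in I:l'<l\}|\,z_l(t)$. Its value is zero at nonpositive depths, so the leader sends nothing. All children of an agent read the same packet.

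In each frame an agent sends at most three packets per level, so the frame size is sufficient. The follower obtains $S_j(t)$ within $3\cdot2^j$ frames.

Level $j$ has the time constant
$$\tau_j=\big\lceil(2^j/a)^{1/m}+3\cdot2^j/v\big\rceil . \tag{9}$$
Put $\alpha_j=(5\tau_j-1)/(2\tau_j)$. Define weights $g_{js}=\alpha_j/\tau_j$ for integers $\tau_j\le s<2\tau_j$, and $g_{js}=(1-\alpha_j)/\tau_j$ for $2\tau_j\le s<3\tau_j$. All other weights are zero. Then
$$\sum_sg_{js}=1,\qquad\sum_ss\,g_{js}=0,\qquad|g_{js}|\le3/\tau_j .$$
The estimate is
$$\hat w_k(t)=\sum_{j=0}^K\sum_sg_{js}\,(S_j-S_{j-1})(t-s). \tag{10}$$
By (9), it is available before the last quarter of slot $t-1$, as (3) requires.

Let $\tilde w_k(t)$ be the value that $\hat w_k(t)-w_k(t)$ would have if the packets were exact and (8) held with no remainder. This variable is defined on the whole probability space. Set
$$\hat\sigma^2=\varepsilon^2\sum_{j=0}^K\Big(\frac{\tau_j^{2m-1}}{2^j}+\frac{2^j}{a^2\tau_j}\Big)\ \ge\ \varepsilon^2 . \tag{11}$$

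**Lemma 3.** *Under (4), every follower and integer time satisfy*
$$\mathbb E\|\tilde w_k(t)\|^2\le C\hat\sigma^2,\qquad\mathbb P\big(\|\tilde w_k(t)\|>CL\hat\sigma\big)\le Ce^{-L}.$$

*Proof.* Let $\bar w_j$ be the average of $w_l$ over $I_j$, and put $\bar w_{-1}=w_k$. Since $\bar w_K=0$, the differences $F_j=\bar w_{j-1}-\bar w_j$ sum to $w_k$. With exact data,
$$S_j-S_{j-1}=F_j+\sum_l\omega_{jl}\nu_l,\qquad|\omega_{jl}|\le1 .$$
Both terms involve only indices in
$$\mathcal A_j=\{l:\lfloor2^{j-1}\rfloor\le k-l<3\cdot2^j\}.$$
The sets $\mathcal A_j$ and $\mathcal A_{j'}$ are disjoint when $|j-j'|\ge3$. We have
$$\tilde w_k(t)=\sum_j\Big[\sum_sg_{js}F_j(t-s)-F_j(t)\Big]+\sum_{l,s}\Big(\sum_jg_{js}\omega_{jl}\Big)\nu_l(t-s).$$

1) Drift term: The process $F_j^{(m-1)}$ is a Brownian motion with variance rate $O(\varepsilon^22^{-j})$, extended by zero to negative times. The $j$th bracket annihilates affine functions. It is therefore bounded by $C\tau_j^{m-1}$ times the oscillation of $F_j^{(m-1)}$ on $[t-3\tau_j,t]$. Its variance is $O(\varepsilon^2\tau_j^{2m-1}2^{-j})$. Brackets three or more levels apart are independent. The first sum is thus a centered Gaussian vector of variance $O(\hat\sigma^2)$, which satisfies both bounds.

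2) Measurement term: Each $l$ lies in at most three sets $\mathcal A_j$. The squared coefficients therefore sum to at most $C\sum_j2^j/\tau_j$. Split the sum according to the parity of $l$, and order each part by time and then by depth.

Within a slot, terms of the same parity use disjoint Brownian motions. By Lemma 1(a), each part is a sum of martingale differences. Its variance is $O(\hat\sigma^2)$, and the squared bounds on its increments sum to $O(L\hat\sigma^2)$. The Azuma-Hoeffding inequality gives the tail bound. ∎

**Proposition 1.** *Suppose that Assumption 1, (4) and (6) hold, and that*
$$L\hat\sigma=o(a^{m-1}). \tag{12}$$
*For small $\varepsilon$, the controller above is communication-free and achieves $J\le C(a^2+\hat\sigma^2)$. With downstream communication, the same bound holds with $v=\infty$ and without (6).*

*Proof.* Let $\Omega$ be the event that $N_i(t)\le C_1\sqrt L$, (7), and $\|\tilde w_i(t)\|\le CL\hat\sigma$ hold for all followers, slots and cells up to time $\lceil T\rceil$. Condition (6) implies $b\ge\varepsilon\ge1/T$. Hence $\mathbb P(\Omega^c)\le CnT^2e^{-L}$.

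We show by induction on the slots that, on $\Omega$, the schedule is followed, all bits are read correctly, and
$$\|\hat w_i(t)-w_i(t)-\tilde w_i(t)\|\le\varepsilon . \tag{13}$$
This holds for $t\le0$. Suppose that it holds up to time $t$. By (3), $x_i(t)=w_i(t)-\hat w_i(t)$. For $m=2$, also $\dot x_i(t)=\dot w_i(t)-\nabla\hat w_i(t)$. Both are $O(L\hat\sigma+\varepsilon\sqrt L)=o(a^{m-1})$, so Lemmas 1(b) and 2 apply in slot $t$.

All transmitted numbers are $O(DT^2)$ and thus lie in the permitted range. Bias and rounding contribute $O(LDe^{-L})\le\varepsilon$ to (10). This gives (13) at time $t+1$. Consequently $\nabla^m\hat w_i(t+1)=O(L\hat\sigma)=o(1)$, and the correction respects the input bound. So does the probe, since $a=o(1)$. This completes the induction.

By (3) and (13), on $\Omega$,
$$\|x_i(t+s)\|\le C\Big(a+\varepsilon+\sum_{t'=t-1}^{t+1}\|\tilde w_i(t')\|+\varepsilon\operatorname*{osc}_{[t-1,t+1]}W_i\Big).$$
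Lemma 3 bounds the second moment of the right-hand side by $C(a^2+\hat\sigma^2)$.

The input bound always gives $\mathbb E\|x_i\|^4\le CT^8$. By the Cauchy-Schwarz inequality, $\Omega^c$ contributes at most $CT^4(nT^2e^{-L})^{1/2}\le C\varepsilon^2$.

With downstream communication, each follower computes the sums $S_j$ directly and sends no signals. The rest of the argument is unchanged. ∎

**Remark 1.** On $\Omega$, all errors remain $o(1)$ throughout $[0,T]$. If all desired pairwise distances are at least 2, then with probability $1-o(1)$ no two agents touch.

## V. First-Order Single Integrator Dynamics

The lower bound compares the formation with a slowly stretched copy of itself. The following lemma holds for both orders.

**Lemma 4.** *Let the graph be minimal and let Assumption 1 hold. Suppose that a controller with downstream communication achieves $J\le\sigma^2$, where $0<\sigma\le1/24$.*

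*Let $0=f_0\le f_1\le\dots\le f_D\le1$ be functions on $[0,T]$ with $f_D(T)=1$. Suppose that each $f_k$ is the $m$-fold integral from 0 of a bounded function, and that $f_k^{(m)}(t)$ is nondecreasing in $k$ for almost every $t$. Then*
$$\sum_{k=1}^D\int_0^T\Big(|f_k^{(m)}|^2+16\sigma^2(f_k-f_{k-1})^2\Big)dt\ \ge\ \frac{\varepsilon^2}{144\,\sigma^2}. \tag{14}$$

*Proof.* Take a path of length $D$ to the leader and label its agents by depth. These agents form an autonomous subsystem. We first show that, for $|\gamma|\le1/2$ and all $r\in\mathbb R^3$,
$$\|h(q_k+r+\gamma y_k^\star)-h(q_k+r)\|\le2|\gamma|\,\|r\|. \tag{15}$$
For $\|r\|\ge1/2$, this follows from the Lipschitz property. Otherwise, every point $p$ of the segment between the two arguments has $\|p\|>1$. At such a point,
$$\|Dh(p)y_k^\star\|=\|\pi_{y_k^\star}p\|/\|p\|^2\le\|r\|,$$
which gives (15).

The matrix $\sum_k(f_k(T)-f_{k-1}(T))\,y_k^\star y_k^{\star\top}$ is positive semidefinite with trace 1. Let $e$ be a unit eigenvector with eigenvalue at least $1/3$, and define
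$$\gamma_k=12\sigma(f_k-f_{k-1})\,y_k^{\star\top}e,\qquad\delta_k=\sum_{l\le k}\gamma_l\,y_l^\star . \tag{16}$$
Then $|\gamma_k|\le1/2$ and $\|\delta_D(T)\|\ge4\sigma$. The monotonicity in $k$ gives $\|\delta_k^{(m)}\|\le12\sigma f_k^{(m)}$.

Let $P$ be the joint law of the seeds and the processes $(\varepsilon W_k,Y_k)$. Let $P'$ be the law obtained by replacing $\varepsilon W_k$ with $\varepsilon W_k-\delta_k^{(m-1)}$. This replacement leaves the measurements, and hence the controls, unchanged. It shifts $x_D(T)$ by $-\delta_D(T)$. By (F3) and (F2), $\mathrm{KL}(P\|P')\ge1/2$.

The drift of $(\varepsilon W_k,Y_k)$ is $(0,h(q_k+r_k))$ under $P$. Under $P'$ it is $(-\delta_k^{(m)},h(q_k+r_k+\gamma_ky_k^\star))$. Also, $\mathbb E_P\|r_k\|^2\le4\sigma^2$. By (F1) and (15), $\mathrm{KL}(P\|P')$ is at most $144\sigma^2/(2\varepsilon^2)$ times the left-hand side of (14). ∎

**Theorem 1.** *Let $m=1$. Suppose that Assumption 1 holds, that $\varepsilon\le\varepsilon_0$, and that $nT\le\exp(\varepsilon^{-1/5})$. For every minimal leader-follower graph,*
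$$c\big(\varepsilon^2\log(D+1)\big)^{2/3}\le J_1^{\rm c}\le J_1^\star\le C\big(\varepsilon^2\log(D+1)\big)^{2/3}.$$
*The upper bound holds for every leader-follower graph.*

*Proof.* 1) Upper bound: Choose
$$a=A=\big(\varepsilon^2\log(D+1)\big)^{1/3},\qquad b=\kappa L^{-2},\qquad v=1 .$$
Then $\tau_j$ has order $2^j/a$, and (11) gives $\hat\sigma^2\le C\varepsilon^2(K+1)/a\le Ca^2$.

We have $L=O(\varepsilon^{-1/5})$ and $c\varepsilon^{2/3}\le a\le(\varepsilon^2L)^{1/3}$. Therefore
$$\varepsilon^2L^3/a^2=O(\varepsilon^{1/15}),\qquad aL^2=O(\varepsilon^{1/5}).$$
These two estimates imply (4), (6) and (12). Proposition 1 gives $J\le Ca^2$.

2) Lower bound: Put $\sigma^3=\varepsilon^2\log(D+1)/5000$. For small $\varepsilon$ we have $\varepsilon\le\sigma\le1/24$, and so $\sigma T\ge D$. Suppose that some controller has $J\le\sigma^2$. Define
$$\varphi(u)=\frac{\max\{0,\ \log(D+1)-\log(u+1)\}}{\log(D+1)},\qquad f_k(t)=\varphi\big(D-k+\sigma(T-t)\big).$$
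The function $\varphi$ is convex and nonincreasing, with $\varphi(0)=1$ and $\varphi=0$ on $[D,\infty)$. Hence the $f_k$ satisfy the hypotheses of Lemma 4.

At $u=D-k+\sigma(T-t)$, we have $\dot f_k=\sigma|\varphi'(u)|$ and $f_k-f_{k-1}\le|\varphi'(u)|$. The left-hand side of (14) is therefore at most
$$\frac{17\sigma}{\log^2(D+1)}\sum_{k=1}^D\frac1k\le\frac{34\sigma}{\log(D+1)} .$$
Thus (14) gives $\sigma^3\ge\varepsilon^2\log(D+1)/4896$, a contradiction. ∎

The optimal design uses a range of rates, from about $a$ down to about $a/D$. The next result shows that the slow rates cannot be avoided.

**Proposition 2.** *Let $m\in\{1,2\}$, and let the graph, the controller and $\sigma$ be as in Lemma 4. Suppose that, at some time $0<\tau\le T$, the controller also achieves $\max_i\mathbb E\|x_i(\tau)\|^2\le\sigma^2$ from every initial position error with $\max_i\|x_i(0)\|\le12\sigma$. Then*
$$\sigma^2\ge\frac\varepsilon{48}\sqrt{\frac D\tau}.$$

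*Proof.* Use (16) with the constants $f_k=k/D$. Let $P$ and $P'$ be the laws of the seeds and $(W,Y)$ on $[0,\tau]$ for the initial errors $0$ and $\delta$, respectively. The variable $U_D(\tau)+w_D(\tau)$ equals $x_D(\tau)$ in the first case and $x_D(\tau)-\delta_D$ in the second. By (F3) and (F2), $\mathrm{KL}(P\|P')\ge1/2$.

Only the measurement drifts differ. By (F1) and (15), $\mathrm{KL}(P\|P')\le1152\,\sigma^4\tau/(\varepsilon^2D)$. ∎

**Remark 2.** This is consistent with the noise-free result of [1], whose prefactors may depend on the graph. With noise, a settling time that is uniform in the depth has a polynomial cost in accuracy.

## VI. Second-Order Double Integrator Dynamics

For double integrators there is a further obstruction. A gust that accelerates all followers equally is visible only to those that sense the leader. The others must learn of it through the motion of their neighbors.

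**Proposition 3.** *Let $m=2$, $\varepsilon\le1$, and let Assumption 1 hold. Consider a leader-follower graph with $D\ge2$ and $|\mathcal N_i|\le\Delta$ for all $i$. Let $i^\star$ have depth $D$, and let $n^\star$ be the number of followers among $i^\star$ and its ancestors. Then*
$$J_2^\star\ge c_\Delta\,\varepsilon^{16/5}\,\frac{D^3}{n^\star},$$
*where $c_\Delta>0$ depends only on $\Delta$.*

*Proof.* Fix a communication-free controller and put $\sigma^2=J$. We restrict attention to $i^\star$ and its ancestors. Define
$$p=(8\Delta)^{-2},\qquad b=\big(20p^2\varepsilon^2/\Delta\big)^{1/5},\qquad\tau=(D-1)b/2\le T,$$
and
$$\delta(t)=4\sigma\big(\max\{0,\,t-T+\tau\}/\tau\big)^2\mathbf e_1 .$$
Consider a second system, marked by primes, in which each follower's drift is $w_i+\delta$. By (F1), the relative entropy between the laws of the two systems is $32n^\star\sigma^2/(\varepsilon^2\tau^3)$. We bound it from below by a coupling.

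1) Construction: Condition on all paths $W_i$, and generate the followers in an order in which neighbors come first. The *record* of a follower consists of its seed and its measurements. Given the earlier records, the drift of $Y_{ij}$ is
$$h(q_{ij}+U_i-U_j+w_i-w_j).$$
Here $U_j,w_i,w_j$ are fixed paths, and $U_i$ is a causal functional of the record of $i$. When $j$ is a follower, $\delta$ cancels from this expression in the second system.

We construct times $t_i\ge T-\tau$ such that the two records of $i$ agree up to $t_i$. Agreement up to a time beyond $T$ means agreement up to $T$.

If $d_i=1$, the two conditional laws agree up to $T-\tau$. We make the records equal up to that time and set $t_i=T-\tau$.

If $d_i\ge2$, let $\underline t_i=\min_{j\in\mathcal N_i}t_j$. The two conditional laws of the record of $i$ agree up to $\underline t_i$. After that time, the input bound gives
$$\|U_j-U_j'\|(\underline t_i+s)\le s^2,\qquad j\in\mathcal N_i .$$
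By (F1), the relative entropy of the two laws up to $\underline t_i+b$ is at most $\Delta b^5/(10\varepsilon^2)=2p^2$. By (F2), their TV distance is at most $p$.

Make the records equal up to $\underline t_i$, and couple their continuations maximally over the next interval of length $b$. Then complete each record with its own conditional law. If they agree up to $\underline t_i+b$, set $t_i=\underline t_i+b$. Otherwise, set $t_i=\underline t_i$ and say that $i$ *fails*. Given everything generated earlier, $i$ fails with probability at most $p$.

2) Propagation: Starting at $i^\star$, repeatedly pass to a neighbor that minimizes $t_j$. The first $D-1$ agents of this path have depth at least 2. If fewer than half of them fail, then $t_{i^\star}\ge T$.

There are at most $\Delta^{D-1}$ possible paths, each with at most $2^{D-1}$ subsets of failing agents. Therefore
$$\mathbb P(t_{i^\star}<T)\le(2\Delta\sqrt p)^{D-1}\le1/4 .$$

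3) Conclusion: With probability at least $3/4$, we have $x'_{i^\star}(T)=x_{i^\star}(T)+\delta(T)$. By (F3) and the triangle inequality, the laws of $x'_{i^\star}(T)$ and $x_{i^\star}(T)$ are at TV distance at least $1/4$. By (F2),
$$\frac{32n^\star\sigma^2}{\varepsilon^2\tau^3}\ge\frac18 .$$
Substituting $\tau\ge Db/4$ proves the claim. ∎

**Remark 3.** The proof uses only that $h$ is bounded and 1-Lipschitz. The same bound therefore holds for a saturated relative position sensor with these properties.

Define
$$\Gamma^{\rm c}=\varepsilon^{8/7}D^{2/7},\qquad\Gamma=\Gamma^{\rm c}+\varepsilon^{16/5}D^2 .$$

**Theorem 2.** *Let $m=2$. Suppose that Assumption 1 holds, that $\varepsilon\le\varepsilon_0$, and that the graph is minimal.*

*(i) Without communication, $J_2^\star\ge c\,\Gamma$. If $\Lambda^{10}\Gamma\le1$, then also $J_2^\star\le C\Lambda^9\Gamma$.*

*(ii) With downstream communication, $J_2^{\rm c}\ge c\min(1,\Gamma^{\rm c})$. If $\Lambda^{10}\Gamma^{\rm c}\le1$, then also $J_2^{\rm c}\le C\Lambda^9\Gamma^{\rm c}$.*

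*Both upper bounds hold for every leader-follower graph.*

*Proof.* 1) Upper bounds: For (i), choose
$$a^2=L^9\Gamma,\qquad b=\varepsilon^{2/5}L^{1/4},\qquad A=\kappa b^2,\qquad v=\lfloor\kappa/(bL^2)\rfloor .$$
The hypothesis gives $a^2=O(1/L)=o(1)$. Since $\Gamma\ge\varepsilon^{8/7}$, it also gives $L=O(\varepsilon^{-4/35})$. Hence $bL^2=O(\varepsilon^{1/7})$, and $v\ge1$ for small $\varepsilon$.

Moreover, $a^2\ge L^9\varepsilon^{8/7}$ and $A^2b=\kappa^2\varepsilon^2L^{5/4}$. Thus (4) and (6) hold.

Summing the geometric series in (11) gives
$$\hat\sigma^2\le C\varepsilon^2\big(D^{1/2}a^{-3/2}+D^2v^{-3}\big)\le C\big(\Gamma^{\rm c}+L^{27/4}\varepsilon^{16/5}D^2\big).$$
Here we used $\varepsilon^2D^{1/2}=(\Gamma^{\rm c})^{7/4}$ and $a^2\ge\Gamma^{\rm c}$. It follows that $L^2\hat\sigma^2=O(L^{35/4}\Gamma)=o(a^2)$, which is (12). Proposition 1 gives $J\le CL^9\Gamma$.

For (ii), the same calculation applies with $a^2=L^9\Gamma^{\rm c}$ and $v=\infty$.

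2) Lower bounds: Suppose that a controller with downstream communication has $J\le\sigma^2$, where $\varepsilon\le\sigma\le1/24$. Put $\tau=\sqrt{D/\sigma}\le T$, and apply Lemma 4 to
$$f_k(t)=\frac kD\big(\max\{0,\,t-T+\tau\}/\tau\big)^2 .$$
The left-hand side of (14) is at most
$$\frac{4D}{\tau^3}+\frac{16\sigma^2\tau}D=\frac{20\,\sigma^{3/2}}{\sqrt D}.$$
Hence $\sigma^{7/2}\ge(\Gamma^{\rm c})^{7/4}/2880$. This fails for $\sigma=\min(1,\sqrt{\Gamma^{\rm c}})/24$, which proves the lower bound in (ii).

On a minimal graph with $D\ge2$, Proposition 3 applies with $\Delta=1$ and $n^\star=D$. It gives $J_2^\star\ge c\,\varepsilon^{16/5}D^2$.

If $D\le\varepsilon^{-6/5}$, then $\Gamma\le2\Gamma^{\rm c}\le2$, and (i) follows from (ii). Otherwise $\Gamma\le2\varepsilon^{16/5}D^2$, and (i) follows from Proposition 3. ∎

**Corollary 1.** *Let $\varepsilon\to0$ along a family that satisfies Assumption 1 with a fixed $\bar\ell$. Suppose that $D=\lceil\varepsilon^{-\alpha}\rceil$ for a fixed $\alpha\ge0$, and that $nT$ is bounded by a fixed power of $1/\varepsilon$.*

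*(i) Suppose that the graphs are minimal, or that $|\mathcal N_i|$ and $n/D$ are uniformly bounded. Then $J_2^\star\to0$ if and only if $\alpha<8/5$.*

*(ii) If the graphs are minimal, then $J_2^{\rm c}\to0$ if and only if $\alpha<4$.*

*Proof.* Here $\Lambda=O(\log(1/\varepsilon))$, so the upper bounds of Theorem 2 give sufficiency. Necessity follows from its lower bounds and from Proposition 3 with $n^\star\le n$. ∎

Part (i) covers the LFF strip with $\mathcal N_i=\{i-2,i-1\}$ for $i\ge3$. Making a chain bearing rigid in this way does not change the exponent of its critical depth.

For minimal graphs, the optimal errors in the setting of Corollary 1 are as follows, up to logarithmic factors.

| Depth exponent | No communication | Downstream communication |
|---|---|---|
| $0\le\alpha\le6/5$ | $\varepsilon^{(8-2\alpha)/7}$ | $\varepsilon^{(8-2\alpha)/7}$ |
| $6/5<\alpha<8/5$ | $\varepsilon^{16/5-2\alpha}$ | $\varepsilon^{(8-2\alpha)/7}$ |
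| $8/5\le\alpha<4$ | does not vanish | $\varepsilon^{(8-2\alpha)/7}$ |

## VII. Conclusions

We determined how the best achievable accuracy of a minimal bearing-only leader-follower formation depends on its depth, for small noise and in the size ranges of Theorems 1 and 2. Single integrators can hold a formation whose depth is exponential in a power of $1/\varepsilon$, using one bearing each and no communication link. Double integrators reach a limit at depth $\varepsilon^{-8/5}$, which is set by the speed at which motion can carry information.

The results concern holding a formation, with independent disturbances and synchronized clocks, and do not cover acquiring it from a distant initial state. The controller establishes achievability. Its constants are not optimized, and it has not been simulated. Open questions include removing the logarithmic gap in Theorem 2, extending Theorem 1 beyond $nT=\exp(\varepsilon^{-1/5})$, and proving lower bounds for graphs with cycles.

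## Appendix

The following lemma is a quantitative form of bootstrap iteration [16] for holomorphic models.

**Lemma 5.** *Let $\xi$ be a random holomorphic map from $\mathbb B_R\subset\mathbb C^k$ to $\mathbb C^k$ that is real at real points and satisfies $\|\xi\|\le\eta$. Let $L\ge1$ be an integer with $8\eta L\le R$. There is a deterministic map $\Psi$, real at real points, such that for $\|\theta\|<R/4$ the variable $Z=\Psi(\theta+\xi(\theta))$ satisfies*
$$\|\mathbb EZ-\theta\|\le3^{-L}\eta,\qquad\mathbb E\|Z-\mathbb EZ\|^2\le9\,\mathbb E\|\xi(\theta)\|^2,\qquad\|Z-\mathbb EZ\|\le6\eta .$$

*Proof.* For a bounded holomorphic map $f$ on $\mathbb B_\varrho$, with $\varrho\le R$, let $\|f\|_\varrho$ be its supremum norm. Define
$$(\mathcal Bf)(\theta)=\mathbb Ef(\theta+\xi(\theta))-f(\theta).$$
This is holomorphic on $\mathbb B_{\varrho-\eta}$.

If $\|\theta\|<\varrho-4\eta$, the map $z\mapsto f(\theta+z\xi(\theta))$ is holomorphic and bounded by $\|f\|_\varrho$ for $|z|\le4$. By Cauchy's estimate, its $j$th Taylor coefficient has norm at most $4^{-j}\|f\|_\varrho$. Summing over $j\ge1$ gives
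$$\|\mathcal Bf\|_{\varrho-4\eta}\le\|f\|_\varrho/3 .$$
Since $\mathcal B\,\mathrm{id}=\mathbb E\xi$ is bounded by $\eta$ on $\mathbb B_R$, we obtain
$$\|\mathcal B^j\mathrm{id}\|_{R/2}\le3^{1-j}\eta,\qquad1\le j\le L+1 .$$

Set $\Psi=\sum_{j=0}^L(-\mathcal B)^j\mathrm{id}$. The sum $\Psi+\mathcal B\Psi$ telescopes to $\mathrm{id}+(-1)^L\mathcal B^{L+1}\mathrm{id}$. This proves the first bound.

Next, $\|\Psi-\mathrm{id}\|_{R/2}\le3\eta/2$. By Cauchy's estimate, $\Psi$ has Lipschitz constant at most $1+12\eta/R\le3$ on $\mathbb B_{3R/8}$. This ball contains both $\theta$ and $\theta+\xi(\theta)$. Hence $\|Z-\Psi(\theta)\|\le3\|\xi(\theta)\|$, which gives the other two bounds. ∎
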